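# Monotone Operators with Prescribed Curl

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far a monotone operator on $\mathbb R^n$, or a difference of two such operators, can be from a gradient. We first prove that a maximal monotone operator whose range is bounded and has interior points is determined by its curl, its Jacobian measure and the closure of its range. For $n=2$ we find exactly which data occur: the Jacobian measure must have the area of the range as its mass, and must dominate the square of the rotation. This classifies these planar operators and extends a theorem of Alexandrov and Brenier to maps that are not gradients. In every finite dimension, we characterize the locally integrable fields on an open convex set that are monotone up to a gradient. The same condition characterizes differences of two monotone operators up to a gradient. In the plane it says that the curl is locally square integrable.

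**AMS Subject Classification.** 47H05, 49J53, 49Q22, 35J96

**Key Words:** monotone operators, difference of monotone operators, curl, Jacobian measure, acyclic operators.

## 1 Introduction

Noor, Noor, Al-Shemas and Hamdi [15] studied inclusions involving the difference of two monotone operators, as a common setting for DC programming and variational inequalities. Their contraction estimate requires the subtracted operator to be Lipschitz continuous and strongly antimonotone, in which case the difference is again monotone. This leaves open what the general setting contains. The feature that separates it from optimization is the curl, which vanishes for subdifferentials. We therefore ask which curls monotone operators and their differences can have, and how much freedom remains once the curl is fixed. Alberti and Ambrosio [1] proved that monotone operators have locally bounded variation and satisfy an area formula, and these facts give necessary conditions. Asplund [3] split a monotone operator into a subdifferential and an acyclic remainder. Particular nonlinear acyclic operators were constructed by Borwein and Wiersma [4] and by Shugart [21]. We know of no earlier description of the possible curls.

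We prove three theorems. The first is a nonlinear analogue of the fact that a vector field is determined by its curl, its divergence and boundary data. It says that a maximal monotone operator on $\mathbb R^n$ whose range is bounded and has interior points is determined by its curl, its Jacobian measure and its closed range (Theorem 3.1). The second says that, in the plane, the conditions imposed on these data by the area formula are also sufficient (Theorem 4.1). For zero curl, these statements reduce to the existence and uniqueness theorem of Alexandrov [2], Brenier [6] and McCann [13] for the uniform measure on a convex body. As consequences, we find the exact range needed to carry a given planar curl, and an acyclic operator for every square integrable planar curl. The third theorem characterizes, on open convex sets of any finite dimension, the curls of monotone operators and of their differences (Theorem 5.1). Existence with both the curl and the Jacobian prescribed is proved only in the plane, and we do not propose an iterative method.

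Ngoan and Chung [14] obtained smooth solutions of a related nonsymmetric Dirichlet problem when the skew part is small. Our results need neither smoothness nor an extra smallness assumption. The planar proof rests on a nonsymmetric version of Serre's inequality for positive tensors [19], and the polygon used there is related to his determinantal masses [20]. Estimates of this type for other cones of matrices are in [11], and a comparable positivity criterion on complex surfaces is due to Buchdahl [7]. In Section 5 we adapt a method from complex geometry, which combines duality with a Monge–Ampère equation. It is due to Lamari [12], Chiose [8] and Popovici [16]; see [10] for forms that are not closed.

## 2 Preliminaries

Let $n\ge2$. We write $|E|$ for the Lebesgue measure of a set $E$. A *convex body* $K$ is a compact convex set with interior points, and $\sigma_K(v)=\max_{p\in K}\langle p,v\rangle$. The symmetric and skew parts of a matrix $M$ are $M_s$ and $M_a$, and $M:N=\operatorname{tr}(M^TN)$. A superscript $\varepsilon$ denotes convolution with a standard mollifier.

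For monotone operators $A,T$ whose domain is an open convex set $X\subset\mathbb R^n$, the problem of [15] is to find $u\in X$ with

$$0\in Au-Tu. \tag{2.1}$$

Such operators are locally bounded and single-valued almost everywhere, so we may regard them as vector fields.

**Definition 2.1.** The *curl* of a locally integrable field $F$ is the distribution $\operatorname{curl}F=(DF)_a$. For $n=2$ we write

$$\operatorname{curl}F=\omega_FJ,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \omega_F=\tfrac12(\partial_1F_2-\partial_2F_1),$$

and call $\omega_F$ the *rotation* of $F$.

If $A$ and $T$ are subdifferentials, then $A-T$ has zero curl, and (2.1) is the critical point problem of DC programming.

Let $\mathcal M(K)$ be the set of maximal monotone operators on $\mathbb R^n$ whose range $R(A)$ lies in the compact convex set $K$. We use the following standard facts, see [1] and [17, Chapter 12].

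**(F1)** A maximal monotone operator $B$ has closed graph and convex values, and $B^{-1}$ is maximal monotone. The closure of its domain is convex and has the same interior as the domain. On this interior, $B$ is locally bounded, continuous wherever it is single-valued, and almost everywhere single-valued and differentiable.

**(F2)** If this interior is nonempty, then $B$ is determined by its values on any subset $Y$ of full measure in it. At an interior point $x$, the set $Bx$ is the convex hull of the limits of values at points of $Y$ tending to $x$.

**(F3)** If $\langle b-p,x\rangle>0$ whenever $b\in Bx$ and $|x|$ is large, then $p\in R(B)$.

**(F4)** A locally integrable field $F$ on $X$ agrees almost everywhere with a monotone operator if and only if $(DF)_s\succeq0$ as a distribution.

**(F5)** Members of $\mathcal M(K)$ have domain $\mathbb R^n$. The set $\mathcal M(K)$ is closed under convex combinations and mollification, and is sequentially compact for convergence almost everywhere.

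**Definition 2.2.** The *Jacobian measure* of $A\in\mathcal M(K)$ is $\mu_A(E)=|A(E)|$. By (F1), it is the image of Lebesgue measure on $R(A)$ under $A^{-1}$.

For smooth $A$ the area formula gives $\mu_A=\det DA\,dx$. For a subdifferential, $\mu_A$ is the Monge–Ampère measure.

**Lemma 2.1** (cf. [1]). If $A_k\to A$ almost everywhere in $\mathcal M(K)$, then $\int\varphi\,d\mu_{A_k}\to\int\varphi\,d\mu_A$ for every $\varphi\in C_c(\mathbb R^n)$.

**Proof:** Let $Y$ be a set of full measure on which all the operators are single-valued and converge. Suppose that $p\in A_kx_k$ and $x_k\to x$ along a subsequence. Then $\langle p-Ay,x-y\rangle\ge0$ for $y\in Y$, so $p\in Ax$ by (F2) and maximality. In particular, if $p\notin R(A)$, then $A_k^{-1}p$ eventually misses every compact set.

If $p\in\operatorname{int}R(A)$, then by (F2) it is interior to the convex hull of finitely many points $Ay_j$ with $y_j\in Y$. Monotonicity gives constants $\delta,C>0$ such that, for large $k$,

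$$\langle a-p,x\rangle\ge\max_j\langle A_ky_j-p,x\rangle-C\ge\delta|x|-C,\qquad a\in A_kx. \tag{2.2}$$

Thus the sets $A_k^{-1}p$ are uniformly bounded, and they are nonempty by (F3). They converge to $A^{-1}p$ whenever this is a single point. Dominated convergence in $p$ finishes the proof. $\square$

**Definition 2.3.** Let $G\succeq0$ be symmetric and $\Omega$ skew. We say that $G$ *controls* $\Omega$ if

$$\langle\Omega a,b\rangle^2\le\langle Ga,a\rangle\langle Gb,b\rangle\qquad\text{for all }a,b\in\mathbb R^n.$$

Equivalently, the Hermitian matrix $G+i\Omega$ is positive semidefinite. We denote by $Q(G,\Omega)$ the coefficient of $\tau^2$ in $\det(G+\tau\Omega)$.

In an orthonormal basis in which $G=\operatorname{diag}(g_1,\dots,g_n)$, we have

$$Q(G,\Omega)=\sum_{j<k}\Omega_{jk}^2\prod_{l\ne j,k}g_l. \tag{2.3}$$

For $n=2$ this gives $Q(G,\omega J)=\omega^2$, and

$$\det(G+\omega J)=\det G+\omega^2. \tag{2.4}$$

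**Lemma 2.2.** Let $S,G\succeq0$ be symmetric, let $\Omega$ be skew, and let $M_s\succeq0$.

(a) $\det(S+M)\ge\max\{\det S,\det M\}$ and $\det(G+\Omega)\ge Q(G,\Omega)$.

(b) If $G\succ0$, then $(Q(G,\Omega)/\det G)^{1/2}\,G$ controls $\Omega$.

(c) If $G$ controls $\Omega$, then $\det(S+\Omega)\le\det S+\frac14\det(S+2G)$.

**Proof:** If $S=\operatorname{diag}(s_j)$, then

$$\det(S+M)=\sum_{I\subset\{1,\dots,n\}}\det M_I\prod_{j\notin I}s_j,$$

where $M_I$ is the principal submatrix. Each $\det M_I$ is nonnegative, since $M_I$ has no negative eigenvalue. This gives (a).

The nonzero singular values of the skew matrix $G^{-1/2}\Omega G^{-1/2}$ come in pairs. By (2.3), its squared operator norm is therefore at most $Q(G,\Omega)/\det G$. This gives (b).

If $G$ controls $\Omega$, then $\det\Omega_I\le\det G_I$. Also $\det\Omega_I=0$ when $I$ has one element. Hence $\det\Omega_I\le\frac14\det(2G_I)$ for every nonempty $I$, and (c) follows from the expansion. $\square$

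We also use the minimax theorem [9] in the following form. Let $\mathcal X$ be a compact convex subset of a locally convex space and $\mathcal Y$ a convex set. Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous and affine in the first variable and convex in the second. If $\max_x\Phi(x,y)\ge0$ for each $y$, then some $x$ satisfies $\Phi(x,y)\ge0$ for all $y$.

## 3 Inverse Operator Method

In this section, we prove the uniqueness theorem. We join two operators with the same curl by a segment and follow their inverses. The operators have no potentials, but their difference has one.

**Lemma 3.1.** Let $A_0,A_1\in\mathcal M(K)$ have the same curl, so that $A_1-A_0=\nabla h$ almost everywhere for a Lipschitz function $h$. Put $A_r=(1-r)A_0+rA_1$. Then, for $r,r'\in[0,1]$, $p\in A_rx$ and $q\in A_{r'}y$,

$$\langle p-q,x-y\rangle\ge(r-r')\,(h(x)-h(y)). \tag{3.1}$$

**Proof:** Put $e=x-y$. For $j=0,1$, the set-valued function $\tau\mapsto\langle A_j(y+\tau e),e\rangle$ is nondecreasing, hence single-valued outside a countable set. Let $\alpha_j$ be its integral over $[0,1]$.

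By (F1), every cluster point of $A_j^\varepsilon z$ as $\varepsilon\to0$ lies in $A_jz$. Integrating $\nabla h^\varepsilon=A_1^\varepsilon-A_0^\varepsilon$ along the segment and passing to the limit, we get $h(x)-h(y)=\alpha_1-\alpha_0$. By monotonicity,

$$\langle p,e\rangle\ge(1-r)\alpha_0+r\alpha_1,\qquad \langle q,e\rangle\le(1-r')\alpha_0+r'\alpha_1.$$

Subtraction gives (3.1). $\square$

**Theorem 3.1.** Let $K\subset\mathbb R^n$ be a convex body, and let $A_0,A_1$ be maximal monotone operators whose ranges have closure $K$. If

$$\operatorname{curl}A_0=\operatorname{curl}A_1\quad\text{and}\quad\mu_{A_0}=\mu_{A_1},$$

then $A_0=A_1$.

**Proof:** We keep the notation of Lemma 3.1 and put $X_r=A_r^{-1}$ and $\mu_r=\mu_{A_r}$. For $p\in\operatorname{int}K$, the lower bound $\delta|x|-C$ of (2.2) holds for $A_0$ and $A_1$, hence for $A_r$. By (F3), each $X_r$ is defined on $\operatorname{int}K$.

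*Step 1. Choice of two parameters.* The function $\det DA_r^\varepsilon$ is a polynomial in $r$ of degree at most $n$. Lemma 2.1 therefore gives

$$\mu_r=\sum_{j=0}^n\ell_j(r)\,\mu_{j/n},$$

where the $\ell_j$ are the Lagrange interpolation polynomials. Let $m=\sum_j\mu_{j/n}$. At $m$-almost every point, the density of $\mu_r$ with respect to $m$ is a nonzero polynomial in $r$. By Fubini's theorem, there is $s\in(0,1)$ for which this density is nonzero $m$-almost everywhere. Fix such an $s$ and any $t\in(s,1)$. Then

$$\mu_t\ll\mu_s. \tag{3.2}$$

*Step 2. The inverses move along segments.* By (3.1) with $q=p$, the value of $h$ on $X_rp$ is nonincreasing in $r$. On the other hand, $\mu_0=\mu_1$ gives

$$\int_K\arctan h(X_0p)\,dp=\int_K\arctan h(X_1p)\,dp.$$

So, for almost every $p$, the function $h$ takes one and the same value $H(p)$ on all the sets $X_rp$, $0\le r\le1$.

Let $\mathcal R=([0,1]\cap\mathbb Q)\cup\{s,t\}$. Let $P$ be the set of those $p\in\operatorname{int}K$ at which $H$ is defined and every $X_r$ with $r\in\mathcal R$ is single-valued and differentiable. This set has full measure in $K$. For $p,q\in P$ and $r\in\mathcal R$, two applications of (3.1) give

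$$\langle q-p,X_rp-X_0q\rangle\le r\,(H(q)-H(p))\le\langle q-p,X_rq-X_0p\rangle.$$

Let $q\to p$ in $P$ and put $d(p)=X_1p-X_0p$. The case $r=1$ gives

$$H(q)=H(p)+\langle d(p),q-p\rangle+o(|q-p|). \tag{3.3}$$

Since $P$ is dense in $K$, comparison with the other values of $r$ gives $X_rp=X_0p+r\,d(p)$ for $r\in\mathcal R$. The operators $A_0,A_1$ are bounded and have closed graphs, so for all $p\in P$ and $r\in[0,1]$,

$$p\in A_r\big(X_0p+r\,d(p)\big),\qquad h\big(X_0p+r\,d(p)\big)=H(p). \tag{3.4}$$

*Step 3. Segments that meet have the same velocity.* Suppose that $p,p'\in P$ and $X_tp=X_sp'=x$. Write $d=d(p)$ and $d'=d(p')$. We claim that

$$d'=d\quad\text{and}\quad\langle p',d\rangle=\langle p,d\rangle. \tag{3.5}$$

For small $\tau$ of either sign, (3.4) gives $p\in A_{t+\tau}(x+\tau d)$ and $h(x+\tau d)=h(x)$. Comparing with $p'\in A_sx$ in (3.1), we get $\tau\langle p-p',d\rangle\ge0$. Hence $\langle p-p',d\rangle=0$, and in the same way $\langle p-p',d'\rangle=0$.

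Now fix a small $\tau$ and let $q=p+z\in P$. Apply (3.1) to $q\in A_t(X_tq)$ and $p'\in A_{s+\tau}(x+\tau d')$:

$$\langle p-p'+z,\;X_tq-x-\tau d'\rangle\ge(t-s-\tau)\,(H(q)-H(p)).$$

With $M=DX_t(p)$ and (3.3), this becomes

$$\big\langle M^T(p-p')-\tau d'-(t-s-\tau)d,\;z\big\rangle\ge o(|z|).$$

As $P$ is dense, the vector paired with $z$ is zero. This holds for all small $\tau$, so $d'=d$.

*Step 4. The velocity vanishes.* Let $P'\subset P$ have full measure in $K$. It contains a $\sigma$-compact set of full measure, and $X_s$ is continuous on $P$. Thus $X_s(P')$ contains a Borel set of full $\mu_s$-measure. By (3.2), $X_tp\in X_s(P')$ for almost every $p$.

By induction, almost every $p_0\in P$ has the following property: for each $k$ there are $p_1,\dots,p_k\in P$ with $X_tp_j=X_sp_{j+1}$ for $0\le j<k$. Put $d=d(p_0)$. From (3.4) and (3.5),

$$X_sp_k=X_sp_0+k(t-s)d,\qquad\langle p_k,d\rangle=\langle p_0,d\rangle.$$

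For any $q\in A_sy$, monotonicity of $A_s$ gives

$$0\le\langle p_k-q,X_sp_0-y\rangle+k(t-s)\langle p_0-q,d\rangle.$$

The first term is bounded independently of $k$. Hence $\langle p_0-q,d\rangle\ge0$ for all $q\in R(A_s)$. Since $p_0$ is interior to this range, $d=0$.

Thus $X_0=X_1$ almost everywhere in $K$, and (F2) gives $A_0=A_1$. $\square$

## 4 Minimax Technique

In this section, $n=2$ and we prove the matching existence theorem. Once the rotation is fixed, a lower bound on the Jacobian is a convex constraint by (2.4). The following inequality shows that the constraint is feasible. The divergence of a matrix field is taken row by row.

**Lemma 4.1.** Let $N$ be a smooth, compactly supported field of $2\times2$ matrices with $N_s\succeq0$, and put $m=-\operatorname{div}N$. Then, for every convex body $K$,

$$2\Big(|K|\int\det N\,dx\Big)^{1/2}\le\int\sigma_K(m)\,dx. \tag{4.1}$$

**Proof:** Let $\eta>0$. We first write $m$ as a finite sum

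$$m=\sum_l m_l\,v_l,\qquad\sum_l\sigma_K(v_l)\le\int\sigma_K(m)\,dx+\eta, \tag{4.2}$$

where the $v_l$ are nonzero vectors with distinct directions and the $m_l$ are smooth, compactly supported probability densities.

To do so, fix a smooth cutoff $\chi\ge0$ equal to $1$ on the support of $m$. Split it into smooth pieces $\chi_l\ge0$ such that $|m-w_l|\le\delta$ on the support of $\chi_l$, for constant vectors $w_l$. The error $z=m-\sum\chi_lw_l$ satisfies $|z|\le\delta\chi$. With the coordinate vectors $e_1,e_2$, we have

$$m=\sum_l\chi_lw_l+\sum_{j=1}^2\big[(\delta\chi+z_j)\,e_j+\delta\chi\,(-e_j)\big].$$

All coefficients are nonnegative. Drop zero terms, merge terms with the same direction, and normalize. For small $\delta$ this gives (4.2).

Since $\int m=0$, we have $\sum v_l=0$. List the $v_l$ counterclockwise. The vectors $Jv_l$ are then the successive edges of a convex polygon $L$, possibly degenerate, with outer normals $v_l/|v_l|$. Minkowski's inequality for mixed areas [18, Section 7.2] states that

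$$2(|K||L|)^{1/2}\le\sum_l\sigma_K(v_l). \tag{4.3}$$

It remains to prove that $\int\det N\le|L|$. Put

$$r_l(x)=\int_0^\infty m_l(x-\tau v_l)\,d\tau,\qquad S=\sum_lr_l\,v_l\otimes v_l\succeq0.$$

Then $\operatorname{div}(r_lv_l)=m_l$, so $\operatorname{div}(N+S)=0$. Hence there is a smooth map $V:\mathbb R^2\to\mathbb R^2$ with $DV=J(N+S)J^T$.

Each $r_l$ is supported in a half-strip of direction $v_l$. On a large circle, $N$ vanishes and these half-strips cut out disjoint arcs. Between the arcs $V$ is constant, and on the $l$-th arc

$$dV=r_l\,\langle Jv_l,dx\rangle\,Jv_l.$$

The counterclockwise integral of $r_l\langle Jv_l,dx\rangle$ is the outward flux of $r_lv_l$, which is $\int m_l=1$. So the image of the circle runs once around a translate of $L$. By Stokes' theorem, the integral of $\det DV$ over the enclosed disc is $|L|$.

Finally, $\det DV=\det(N+S)\ge\det N$ by Lemma 2.2(a). Combining this with (4.2) and (4.3), and letting $\eta\to0$, we obtain (4.1). $\square$

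**Theorem 4.1.** Let $K\subset\mathbb R^2$ be a convex body. The map $A\mapsto(\mu_A,\omega_A)$ is a bijection from the maximal monotone operators whose range has closure $K$ onto the pairs $(\mu,\omega)$ such that $\mu$ is a nonnegative Borel measure, $\omega\in L^2(\mathbb R^2)$, and

$$\mu(\mathbb R^2)=|K|,\qquad\omega^2\,dx\le\mu. \tag{4.4}$$

**Proof:** For any $A\in\mathcal M(K)$, (2.4) gives $(\omega_A^\varepsilon)^2\le\det DA^\varepsilon$, and the right side has integral at most $|K|$. Hence $\omega_A\in L^2$, and Lemma 2.1 gives

$$\omega_A^2\,dx\le\mu_A,\qquad\mu_A(\mathbb R^2)=|R(A)|\le|K|. \tag{4.5}$$

By (F1), the last inequality is an equality exactly when $R(A)$ has closure $K$. So (4.4) is necessary. Injectivity is Theorem 3.1.

For surjectivity, suppose first that $\mu=(f+\omega^2)\,dx$ with $0\le f\in L^1$. Let $\mathcal X$ be the set of measurable maps $A:\mathbb R^2\to K$, which is convex and weak\* compact in $L^\infty$. Let $\mathcal Y$ be the cone of smooth, compactly supported fields $N=S+\beta J$ with $S$ symmetric and $S\succeq0$. Define

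$$\Phi(A,N)=-\int\langle A,\operatorname{div}N\rangle\,dx-2\int\big(\sqrt{f\det S}+\beta\omega\big)\,dx.$$

This function is continuous and affine in $A$. It is convex in $N$, since $\sqrt{\det S}$ is concave. By the Cauchy–Schwarz inequality, (2.4) and Lemma 4.1,

$$2\int\big(\sqrt{f\det S}+\beta\omega\big)\le2\Big(\int(f+\omega^2)\int\det N\Big)^{1/2}\le\int\sigma_K(-\operatorname{div}N).$$

Thus $\max_A\Phi(A,N)\ge0$ for every $N$. The minimax theorem gives one $A\in\mathcal X$ with $\Phi(A,N)\ge0$ for all $N$.

Taking $S=0$ and $\beta$ of either sign, we find $\omega_A=\omega$. Taking $\beta=0$, we find $(DA)_s\succeq0$. By (F4) and (F2), $A$ represents a member of $\mathcal M(K)$.

Next take $\beta=0$, and let $S$ be a translated mollifier times a constant matrix $S_0\succ0$ with $\det S_0=1$. This gives $S_0:DA^\varepsilon\ge2(\sqrt f)^\varepsilon$ at every point. The infimum of the left side over such $S_0$ is $2\sqrt{\det(DA^\varepsilon)_s}$. Therefore

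$$\det DA^\varepsilon\ge\big((\sqrt f)^\varepsilon\big)^2+(\omega^\varepsilon)^2.$$

By Lemma 2.1, $\mu_A\ge\mu$. Since $\mu_A(\mathbb R^2)\le|K|=\mu(\mathbb R^2)$, we conclude that $\mu_A=\mu$.

In the general case, put $\nu=\mu-\omega^2dx\ge0$ and apply the preceding argument with $f=\nu^{1/k}$, the mollification of $\nu$ at scale $1/k$. By (F5), a subsequence of the resulting operators converges almost everywhere to some $A\in\mathcal M(K)$. Then $\omega_A=\omega$, and $\mu_A=\mu$ by Lemma 2.1. The total mass is $|K|$, so $R(A)$ has closure $K$. $\square$

For example, let $\mu=\rho\,dx$ have mass $|K|$. The members of $\mathcal M(K)$ that carry $\mu$ to Lebesgue measure on $K$ correspond exactly to the measurable functions $\omega$ with $|\omega|\le\sqrt\rho$. Brenier's map is the centre $\omega=0$ of this family.

**Corollary 4.1.** Let $K\subset\mathbb R^2$ be a convex body. A distribution $\omega$ is the rotation of a monotone operator $\mathbb R^2\to K$ if and only if $\omega\in L^2$ and $\int\omega^2\le|K|$. If $\int\omega^2=|K|$, there is exactly one such operator in $\mathcal M(K)$.

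**Proof:** Necessity is (4.5). For sufficiency, add a point mass to $\omega^2dx$ to bring its mass to $|K|$, and apply Theorem 4.1. In the case of equality, (4.5) forces $\mu_A=\omega^2dx$ and $\overline{R(A)}=K$, so Theorem 3.1 applies. $\square$

The existence of a bounded planar field with given curl in $L^2$ is known, see Bourgain and Brezis [5]. Corollary 4.1 shows that the field can be chosen monotone.

Recall that $A$ is *acyclic* if $A=\partial g+B$, with $g$ convex and $B$ monotone, forces $g$ to be affine.

**Corollary 4.2.** If $K\subset\mathbb R^2$ is a convex body and $\int\omega^2=|K|$, then the operator $A\in\mathcal M(K)$ with rotation $\omega$ is acyclic.

**Proof:** Let $A=\partial g+B$. For $a\in\partial g(x)$ and $a_0\in\partial g(0)$, monotonicity of $B$ gives $\langle a-a_0,x\rangle\le|x|\operatorname{diam}K$. So $g$ grows at most linearly, and both $\partial g$ and $B$ are bounded.

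Let $a\in R(\partial g)$ and $b\in R(B)$. Compare them, by monotonicity, with values at $\tau e$, and let $\tau\to\infty$. This gives $\langle a+b,e\rangle\le\sigma_K(e)$ for every $e$. Hence $a+L\subset K$, where $L$ is the closed convex hull of $R(B)$.

Since $B$ has rotation $\omega$, the estimate (4.5) gives $|L|\ge|K|$. Thus $a+L=K$ for every $a\in R(\partial g)$, and $\partial g$ is constant. $\square$

When $K$ is the unit disc and $\pm\omega$ is its indicator function, this is the operator of Borwein and Wiersma [4].

## 5 Monge–Ampère Equations Technique

In this section, we characterize the possible curls in every dimension. We begin with smooth periodic data. Periodic means $\mathbb Z^n$-periodic, and integrals without a stated domain are over a period cell. Since the determinant is a null Lagrangian,

$$\int\det(\lambda I+Dv)\,dx=\lambda^n\qquad\text{for every smooth periodic field }v. \tag{5.1}$$

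**Lemma 5.1** [22]. Let $E_0\succ0$ be a smooth periodic field of symmetric matrices, and let $w>0$ be a smooth periodic function. Then there are a smooth periodic function $\psi$ and a constant $b>0$ such that $E=E_0+D^2\psi\succ0$ and $\det E=bw$.

This is the theorem of Tosatti and Weinkove on the complex Monge–Ampère equation, applied to $\mathbb C^n/(\mathbb Z^n+i\mathbb Z^n)$ with the Hermitian metric $E_0(\operatorname{Re}z)$. Their solution is unique once its supremum is fixed, so it does not depend on $\operatorname{Im}z$.

**Lemma 5.2.** Let $v$ be a smooth periodic field, $\gamma$ a smooth periodic function, and $c>0$. Suppose that $G=cI+D^2\gamma$ controls $\Omega=\operatorname{curl}v$ at every point. Then there is a smooth periodic $\psi$ such that $x\mapsto2nc\,x+v(x)+\nabla\psi(x)$ is monotone.

**Proof:** The numbers $\lambda$ for which $\lambda I+(Dv)_s+D^2\psi\succ0$ for some smooth periodic $\psi$ form an open half-line $(\lambda_*,\infty)$. We must show that $\lambda_*<2nc$, and may assume that $\lambda_*>0$.

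The affine space of fields $\lambda_*I+(Dv)_s+D^2\psi$ misses the open cone of continuous positive definite fields. By the Hahn–Banach theorem, a nonzero positive semidefinite matrix measure on the torus annihilates all $D^2\psi$ and is nonpositive on $\lambda_*I+(Dv)_s$. Given $\delta>0$, mollify this measure, add a small multiple of $I$, and normalize. We obtain a smooth field $S\succ0$ with

$$\int\operatorname{tr}S=1,\qquad\int S:\big(\lambda_*I+(Dv)_s+D^2\psi\big)\le\delta\quad\text{for all }\psi.$$

Put $\lambda=\lambda_*+\delta$. By Lemma 5.1, we can choose $\psi$ so that

$$E=\lambda I+(Dv)_s+D^2\psi\succ0,\qquad\det E=b\operatorname{tr}S.$$

Then $\int S:E\le2\delta$ and $\int\det E=b$. Pointwise, we have

$$\operatorname{tr}S\le(S:E)\operatorname{tr}E^{-1},\qquad\det E\,\operatorname{tr}E^{-1}\le\det(E+I)\le\det(E+\Omega+I).$$

Note that $E+\Omega=\lambda I+D(v+\nabla\psi)$. The Cauchy–Schwarz inequality and (5.1) give

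$$b=\Big(\int\sqrt{\det E\,\operatorname{tr}S}\Big)^2\le\int S:E\int\det(E+\Omega+I)\le2\delta(\lambda+1)^n. \tag{5.2}$$

On the other hand, by (5.1) and parts (c) and (a) of Lemma 2.2,

$$\lambda^n=\int\det(E+\Omega)\le b+\frac14\int\det(E+\Omega+2G)=b+\frac14(\lambda+2c)^n. \tag{5.3}$$

Letting $\delta\to0$ in (5.2) and (5.3), we find $4\le(1+2c/\lambda_*)^n\le e^{2nc/\lambda_*}$. Hence $\lambda_*\le nc/\log2<2nc$. $\square$

We can now describe, up to a gradient, all the operators that occur in problem (2.1).

**Theorem 5.1.** Let $X\subset\mathbb R^n$ be open and convex, let $F\in L^1_{\rm loc}(X;\mathbb R^n)$, and put $\Omega=\operatorname{curl}F$. The following statements are equivalent.

(i) $F=\nabla f+A$ almost everywhere, with $f\in W^{1,1}_{\rm loc}(X)$ and $A$ monotone on $X$.

(ii) $F=\nabla f+A-T$ almost everywhere, with $f\in W^{1,1}_{\rm loc}(X)$ and $A,T$ monotone on $X$.

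(iii) $\Omega\in L^2_{\rm loc}(X)$, and for every closed ball $C\subset X$,

$$\sup_\varphi\int_CQ(D^2\varphi,\Omega)\,dx<\infty, \tag{5.4}$$

where $\varphi$ ranges over the smooth convex functions on $\mathbb R^n$ with $|\nabla\varphi|\le1$ on $C$.

(iv) Near every point of $X$ there is a convex function $g$ with $D^2g+i\Omega\succeq0$ as a distribution.

**Proof:** Clearly (i) implies (ii).

*(ii) implies (iii).* Since $Q(G,\cdot)$ is a nonnegative quadratic form, it suffices to treat $F=A$. By Lemma 2.2(a) and the area formula,

$$\int_CQ(D^2\varphi,\Omega^\varepsilon)\le\int_C\det(D^2\varphi+DA^\varepsilon)=\big|(\nabla\varphi+A^\varepsilon)(C)\big|.$$

As $A$ is locally bounded, the right side is bounded independently of $\varphi$ and of small $\varepsilon$. The choice $\varphi=\sqrt{1+|x|^2}$ shows that $\Omega\in L^2_{\rm loc}$. Letting $\varepsilon\to0$ gives (5.4).

*(iii) implies (iv).* Translate the given point to the origin, and let $C\subset X$ be a closed ball about it of radius less than $1/2$. Let $\widetilde\Omega$ be the periodic extension of $1_C\Omega$.

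Let $\mathcal X$ be the set of periodic functions $\psi$ of mean zero such that $|x|^2/2+\psi$ is convex. These functions satisfy $|\partial_j\psi|\le1$, so $\mathcal X$ is convex and compact in the uniform norm. By (5.4) and the homogeneity of $Q$, there is $\kappa>0$ with

$$\int Q(I+D^2\psi,\widetilde\Omega)\le\kappa^2\qquad\text{for all smooth }\psi\in\mathcal X.$$

For $\psi\in\mathcal X$ and a smooth periodic Hermitian field $Z\succeq0$, put

$$\Phi(\psi,Z)=\int\operatorname{tr}\big[Z\big(\kappa(I+D^2\psi)+i\widetilde\Omega\big)\big],$$

with derivatives taken in the sense of distributions. We claim that $\max_\psi\Phi(\psi,Z)\ge0$. Let $\rho=|\operatorname{tr}(iZ\widetilde\Omega)|$. We may assume that $\int\rho>0$.

Let $w$ be a smooth positive periodic function with $\int w=1$. By Lemma 5.1 and (5.1), there is a smooth $\psi\in\mathcal X$ with $G=I+D^2\psi\succ0$ and $\det G=w$. Put $\theta=(Q(G,\widetilde\Omega)/w)^{1/2}$. Lemma 2.2(b) gives $\rho\le\theta\operatorname{tr}(ZG)$, and $\int\theta w\le(\int\theta^2w)^{1/2}\le\kappa$. Therefore

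$$\Big(\int\sqrt{\rho w}\Big)^2\le\int\theta w\int\operatorname{tr}(ZG)\le\kappa\int\operatorname{tr}(ZG).$$

As $w\to\rho/\int\rho$ in $L^1$, the left side tends to $\int\rho$. This proves the claim.

The minimax theorem now gives one $\psi$ with $\Phi(\psi,Z)\ge0$ for all $Z$. Then $g=\kappa(|x|^2/2+\psi)$ satisfies (iv) in the interior of $C$.

*(iv) implies (i), locally.* Take the given point as the origin. Let $U$ be a ball about it, of radius less than $1/2$, whose closure lies in the neighbourhood given by (iv). For small $\varepsilon$, the matrix $D^2g^\varepsilon$ controls $\Omega^\varepsilon$ on $U$, and $|\nabla g^\varepsilon|\le L$ there, with $L$ independent of $\varepsilon$. Define

$$u(x)=2\int_0^1\tau\,\Omega^\varepsilon(\tau x)\,x\,d\tau,\qquad\bar g(x)=\int_0^1g^\varepsilon(\tau x)\,d\tau.$$

Then $F^\varepsilon-u$ is the gradient of $\int_0^1\langle F^\varepsilon(\tau x),x\rangle\,d\tau$, so $\operatorname{curl}u=\Omega^\varepsilon$. For every vector $a$,

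$$\langle u(x),a\rangle^2\le4\int_0^1\langle D^2g^\varepsilon(\tau x)x,x\rangle\,d\tau\int_0^1\tau^2\langle D^2g^\varepsilon(\tau x)a,a\rangle\,d\tau\le4L\,\langle D^2\bar g(x)a,a\rangle. \tag{5.5}$$

Choose $\chi,\chi_1\in C_c^\infty(U)$ with values in $[0,1]$, such that $\chi=1$ on a smaller ball $U'$ about the origin and $\chi_1=1$ on the support of $\chi$. Extend $v=\chi u$ and $\gamma=\chi_1(g^\varepsilon+4L\bar g)$ periodically. We have

$$\operatorname{curl}v=\chi\Omega^\varepsilon+(u\otimes\nabla\chi)_a,$$

and the last term is controlled by $u\otimes u+\nabla\chi\otimes\nabla\chi$. The functions $g^\varepsilon$, $\bar g$ and their gradients are uniformly bounded on $U$. So there is $c>0$, independent of $\varepsilon$, with

$$cI+D^2\gamma\succeq\chi_1D^2(g^\varepsilon+4L\bar g)+\|\nabla\chi\|_\infty^2I.$$

By (5.5), this matrix controls $\operatorname{curl}v$.

Put $\lambda=2nc$. Lemma 5.2 gives a smooth monotone field $A_\varepsilon$ whose curl on $U'$ is $\Omega^\varepsilon$ and for which $A_\varepsilon x-\lambda x$ is periodic. After subtracting a constant, $A_\varepsilon k=\lambda k$ for all $k\in\mathbb Z^n$. For $x\in U'$ and $a=A_\varepsilon x$, choose $k=\pm ne_j$ with $\langle a,k\rangle\ge|a|$. Monotonicity gives

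$$\tfrac12|a|\le\langle a,k-x\rangle\le\lambda\langle k,k-x\rangle\le\lambda n(n+1).$$

A weak\* limit $A$ of the fields $A_\varepsilon$ on $U'$ is therefore bounded and has curl $\Omega$, and it is monotone by (F4). The field $F-A$ has zero curl, so it is a gradient on $U'$.

*(iv) implies (i), globally.* Take a locally finite cover of $X$ by balls $U_j$ on which $A_j=F-\nabla f_j$ is bounded and monotone. Let $(\chi_j)$ be a subordinate smooth partition of unity, and put $f_0=\sum\chi_jf_j$.

On $U_j\cap U_k$, the function $f_j-f_k$ is Lipschitz, with gradient $A_k-A_j$. On $U_k$ we have

$$F-\nabla f_0=A_k-\nabla\sum_j\chi_j(f_j-f_k).$$

Its symmetric derivative equals $\sum_j\chi_j(DA_j)_s$ plus a locally bounded term. Hence it is bounded below by $-c(x)I$ for some continuous function $c$ on $X$.

Let $b(x)=|x|^2/2-\log\operatorname{dist}(x,\partial X)$, omitting the logarithm if $X=\mathbb R^n$. Then $D^2b\succeq I$, and $b$ has compact sublevel sets in $X$. Choose a smooth increasing convex function $\Psi$ with $\Psi'(b(x))\ge c(x)$. Then $D^2(\Psi\circ b)\succeq c(x)I$. By (F4), statement (i) holds with $f=f_0-\Psi\circ b$. $\square$

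The criterion (5.4) can often be checked directly.

**Corollary 5.1.** Let $X$, $F$ and $\Omega$ be as in Theorem 5.1.

(a) For $n=2$, statements (i)–(iv) hold if and only if $\omega_F\in L^2_{\rm loc}(X)$.

(b) For $n=3$, they hold if $\Omega\in W^{1,3/2}_{\rm loc}(X)$.

(c) For every $n$, they hold if $\Omega\in L^\infty_{\rm loc}(X)$.

**Proof:** For $n=2$ we have $Q(D^2\varphi,\Omega)=\omega_F^2$, which gives (a).

For $n=3$, (2.3) gives $Q(D^2\varphi,\Omega)\le|\Omega|^2\Delta\varphi$. By the Sobolev embedding, $|\Omega|^2\in W^{1,1}_{\rm loc}$. Integration by parts bounds the integral in (5.4) by $\int_{\partial C}|\Omega|^2+\int_C\big|\nabla|\Omega|^2\big|$, which is finite. This gives (b).

In general, $Q(D^2\varphi,\Omega)\le|\Omega|^2\det(I+D^2\varphi)$. The integral of this determinant over $C$ is the measure of the image of $C$ under $x+\nabla\varphi(x)$, which is bounded independently of $\varphi$. This gives (c). $\square$

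**Example 5.1.** For $n\ge3$, no finite exponent can replace $\infty$ in part (c). Let $\eta\in C_c^\infty(-1,1)$ equal $1$ near $0$, and define on $\mathbb R^n$

$$F(x)=\sum_{k\ge1}2^{-k}\sin(2^kx_1)\,\eta(2^kx_3)\,e_2.$$

Then $|DF|\le C(1+|\log|x_3||)$, so $F\in W^{1,p}_{\rm loc}$ for every $p<\infty$. However,

$$\int_0^{2\pi}\Omega_{12}^2\,dx_1=\frac\pi4\sum_k\eta(2^kx_3)^2\to\infty\qquad\text{as }x_3\to0.$$

The convex functions $\varphi_\delta=\sqrt{\delta^2+x_3^2}+\frac12\sum_{j>3}x_j^2$ have uniformly bounded gradients on each ball. They satisfy $Q(D^2\varphi_\delta,\Omega)=\Omega_{12}^2\,\partial_3^2\varphi_\delta$, and $\partial_3^2\varphi_\delta$ concentrates at $x_3=0$ with mass $2$ as $\delta\to0$. So (5.4) fails on a large ball. Hence $F$ is not a difference of two monotone operators, even after the addition of a gradient.
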